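\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\RR}{\mathbb R}

\begin{document}

\begin{center}
\hrule\vspace{1.5ex}
{\Large\bfseries Suppression Depth Across Contrast Rates Determines Inhibition and Adaptation in a Threshold-Linear Model of Visual Rivalry\par}
\vspace{1.5ex}\hrule
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Models of visual rivalry attribute perceptual suppression to inhibition between adapting neural populations. Tracking continuous flash suppression (tCFS) measures the depth of this suppression, but inhibition, adaptation, mask strength and reaction time all contribute to the measurement. Here we prove that they can be separated. We consider the noise-free threshold-linear model of tCFS in the limit of fast firing rates, allowing any finite number of adaptation currents in each population and one unknown report latency. Provided that at least one current is present, exact values of suppression depth at sufficiently many contrast rates, with distinct dominance durations, determine the whole circuit: effective inhibition, mask drive, latency, and the number, effective strengths and time constants of the currents in each population. For circuits with at most $n$ currents, and with either zero latency or positive depth in the slow-ramp limit, almost any $4n+7$ rates suffice, whereas no $2n+1$ rates do. At zero latency, the two threshold curves also determine an arbitrary nonzero distribution of adaptation over a compact range of positive time constants. The proofs rest on an exact law for suppression depth, which also explains a constant that earlier work had to fit.
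\end{abstract}

\section{Introduction}

When the two eyes view conflicting images, awareness alternates between them. The standard account is that two neural populations inhibit one another, and that slow adaptation weakens whichever is dominant \cite{Laing,Wilson}. A long-standing aim is to use this account in reverse, inferring the inhibition and adaptation in an observer's visual system from perceptual reports. Such inferences have usually been made by simulating a model with few free parameters and matching the statistics of dominance durations \cite{Shpiro,Pastukhov}.

Tracking continuous flash suppression (tCFS; \cite{Alais}) is well suited to this aim. One eye views a dynamic mask \cite{Tsuchiya}, and the other a target whose contrast falls while it is reported visible and rises while it is not. The turning points are the thresholds for breakthrough and suppression, and their difference is the suppression depth, or depth of hysteresis. Alais and colleagues found that depth grows with the rate of contrast change. They also found that it is uniform across image categories, although the thresholds themselves are not.

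Whyte and colleagues \cite{Whyte} explained the effect of rate using Wilson's minimal model \cite{Wilson}. Assuming that the dominant population is fully adapted at each switch, and adding a correction fitted to simulations, they expressed depth as a stationary term plus a time-dependent term. They fitted two parameters to data, fixed the others in advance, and suggested that parameters learned in one rivalry paradigm should carry over to the rest. This leaves open whether the measurements determine the circuit at all. Stronger inhibition, weaker adaptation and slower responding can each deepen hysteresis. Moreover, cortical adaptation has many timescales \cite{Drew,Lundstrom}, and additional currents might imitate a change in any other parameter.

Related questions have been studied in control theory. Periodic solutions of switched linear systems are classically computed with matrix exponentials \cite{Astrom95}, and relay oscillations are used to probe linear systems \cite{Astrom84}. Sontag, Wang and Megretski \cite{SWM} showed that pulses of all widths identify a generic bilinear system when its output is recorded continuously. In tCFS, however, the activity of neither population is recorded. Depth supplies one number per rate, and that number mixes two unknown systems. Sontag \cite{Sontag} showed that $2r+1$ generic experiments on an analytic model with $r$ parameters separate all parameter values that can be separated, but this does not say which those are. We know of no earlier theorem that recovers a rivalry circuit of unknown order from its thresholds.

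Here we prove such a theorem for the noise-free model with fast firing rates. We first derive an exact law relating depth to contrast rate. We then show that, for any finite, nonzero number of adaptation currents and an unknown report latency, this relation determines every effective parameter (Theorem \ref{thm:1}). Finally, at zero latency, we show that the two thresholds together determine the circuit even when adaptation is spread over a compact continuum of timescales (Theorem \ref{thm:2}).

\section{Model}

We use the model of \cite{Whyte}, with several adaptation currents in each population:
\begin{align*}
\tau_E\dot E_S&=-E_S+\Big[S+\varepsilon E_S-aE_M-\sum_i g_{S,i}H_{S,i}\Big]_+, & \tau_{S,i}\dot H_{S,i}&=-H_{S,i}+E_S,\\
\tau_E\dot E_M&=-E_M+\Big[M+\varepsilon E_M-aE_S-\sum_i g_{M,i}H_{M,i}\Big]_+, & \tau_{M,i}\dot H_{M,i}&=-H_{M,i}+E_M.
\end{align*}
Here $S(t)$ is the target drive, $M>0$ is the mask drive, $0\le\varepsilon<1$, and the effective inhibition $\kappa=a/(1-\varepsilon)$ exceeds one. As in the analysis of \cite{Whyte}, we let $\tau_E\to0$. We take the resulting switching system as the definition of the model.

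Write $u=S-\sum g_{S,i}H_{S,i}$ and $v=M-\sum g_{M,i}H_{M,i}$ for the adapted drives. While the target is dominant, $E_S=u/(1-\varepsilon)>0$, $E_M=0$ and $v<\kappa u$. The mask takes over when $v=\kappa u$. Symmetrically, the mask is dominant with $v>0$ and $u<\kappa v$, and the target breaks through when $u=\kappa v$.

For either population, let $\lambda_i=1/\tau_i$ and $G_i=g_i/(1-\varepsilon)>0$ be the rates and effective strengths of its currents. Currents with the same time constant can be merged, so we take the $\lambda_i$ to be distinct within a population. Setting $b_i=\sqrt{G_i\lambda_i}$, $h_i=g_iH_i/b_i$ and $\Lambda=\operatorname{diag}(\lambda_i)$ gives, for the target,
\begin{equation}
\dot h=-\Lambda h+\sigma(t)\,b\,u,\qquad u=S-b^\top h, \label{eq:pop}
\end{equation}
where $\sigma$ is one during dominance and zero otherwise. The mask obeys the same equation with its own currents and with $(v,M,1-\sigma)$ in place of $(u,S,\sigma)$. We write $\alpha=1+\sum_iG_i$, adding the subscript $S$ or $M$ when needed.

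The observer reports each switch after a latency $\delta\ge0$. At contrast rate $\gamma>0$,
\begin{equation}
\dot S(t)=\begin{cases}-\gamma&\text{if }\sigma(t-\delta)=1,\\ \phantom{-}\gamma&\text{if }\sigma(t-\delta)=0.\end{cases}\label{eq:ramp}
\end{equation}

A \emph{circuit} consists of $\kappa$, $M$, $\delta$ and the two sets of pairs $(G_i,\lambda_i)$, either of which may be empty. A circuit with $n$ currents in total thus has $2n+3$ parameters. We call it \emph{regular} if $\delta=0$ or $\kappa^2>\alpha_S\alpha_M$. The second condition says that depth remains positive as the ramp becomes slow. The circuit fitted in \cite{Whyte} satisfies both.

A \emph{cycle} is a periodic solution with one period of dominance and one of suppression, each longer than $\delta$. Since $S$ is periodic, the two have the same duration $T$. We place dominance on $(0,T)$. The reported thresholds are then $S_B=S(\delta)$ and $S_S=S(T+\delta)$, and the depth is
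\[
\HH=S_B-S_S=\gamma T.
\]
In an experiment the drive is modelled as an unknown affine function of contrast in decibels. Its offset does not affect $\gamma$ or $\HH$, and its slope only sets the unit in which $M$ is expressed.

\section{An exact law for the depth of hysteresis}

Adaptation relaxes according to $\Lambda$ during suppression, and according to $N=\Lambda+bb^\top$ during dominance. For each population, define
\[
X=e^{-NT},\qquad Y=e^{-\Lambda T},\qquad Z=(I-Y)(I-XY)^{-1},\qquad c=\Lambda^{-1}b/\sqrt\alpha,
\]
and
\begin{equation}
R(T)=\frac1\alpha+c^\top Z\Lambda c,\qquad P(T)=\frac{1+c^\top ZXNc}{\alpha}.\label{eq:RP}
\end{equation}
If the population receives unit drive and is switched on and off every $T$ time units, $R$ and $P$ are its adapted drives at the start and end of dominance. For the target we also define
\begin{equation}
L(T)=-2\delta+c^\top Z(I-XF)c,\qquad F=2e^{N\delta}-I.\label{eq:L}
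\end{equation}
For a population without currents, the quadratic forms are zero.

\begin{proposition}\label{prop:law}
Every cycle satisfies
\begin{equation}
\gamma\big(T+L(T)\big)=Q(T),\qquad Q=M\alpha_S\big(\kappa P_SP_M-\kappa^{-1}R_SR_M\big).\label{eq:law}
\end{equation}
The functions $R,P,L,Q$ extend to bounded real-analytic functions on $\RR$, with
\begin{gather}
P(T)=R(-T),\qquad L(-T)=-2\delta+c^\top Z(X-F)c,\label{eq:reflect}\\
R(\infty)=1,\qquad R(0)=\frac{2}{1+\alpha},\qquad R(-\infty)=\frac1\alpha.\label{eq:limits}
\end{gather}
\end{proposition}

The derivation is given in Appendix 1. A solution of equation \ref{eq:law} is a cycle only if no switch occurs prematurely, which is the subject of the next result (Appendix 2).

\begin{proposition}\label{prop:exist}
For each population, $1/\alpha\le R\le1$ on $\RR$. If $\delta=0$, then $L\ge0$ for $T>0$, every positive solution $(\gamma,T)$ of equation \ref{eq:law} gives a cycle, and a cycle exists at every rate. If $\kappa^2>\alpha_S\alpha_M$, then for any $\delta$ we have $Q>0$ for $T>0$, and a cycle exists at every sufficiently slow rate.
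\end{proposition}

In particular, for a regular circuit, equation \ref{eq:law} cannot hold at two different rates with the same $T>0$.

With one current per population and no latency, as in \cite{Whyte}, all the matrices are scalars and
\[
L(T)=\frac{g_S\tau_H}{1+g_S-\varepsilon}\cdot\frac{(1-e^{-T/\tau_H})(1-e^{-\alpha_ST/\tau_H})}{1-e^{-(1+\alpha_S)T/\tau_H}}.
\]
For their parameters the prefactor is $3000/3.95\approx759.5$ ms. This accounts for the correction of 760 ms that they fitted to their tCFS simulations. At their slowest tabulated rate, equation \ref{eq:law} gives $T\approx4.53$ s and $\HH\approx0.095$, matching the simulated depth they report.

\section{Recovering the circuit from the depth of hysteresis}

We say that two circuits \emph{share a depth} at rate $\gamma$ if each has a cycle at that rate and the two cycles have equal depth. The thresholds themselves need not agree.

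\begin{theorem}\label{thm:1}
Let $n\ge1$.
\begin{enumerate}
\item[(a)] Let $\CC$ and $\tilde\CC$ be circuits with $n$ and $\tilde n\ge0$ currents. If they share depths at $2\cdot4^{n+\tilde n}$ rates, with distinct durations, then $\CC=\tilde\CC$. If $\CC$ is regular, it is enough that the rates be distinct.
\item[(b)] For Lebesgue-almost every choice of $4n+7$ rates, any two regular circuits that have between $1$ and $n$ currents and share a depth at each rate are equal.
\item[(c)] For every choice of at most $2n+1$ rates, there are two different circuits with $n$ currents and zero latency that share a depth at each rate.
\end{enumerate}
\end{theorem}

No genericity is required of the circuits. The two populations may have the same time constants, and the rates $\lambda_i$ may be multiples of one another. Some adaptation is necessary, however. Without it the law reads $\HH=M(\kappa-\kappa^{-1})+2\gamma\delta$, which cannot separate $\kappa$ from $M$.

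We prove (a) here, using only equation \ref{eq:law}, and deduce (b) and (c) in Appendix 3. We first need a way to read the currents of one population from functions such as $L$.

\begin{lemma}\label{lem:peel}
Fix positive functions $\omega_0,\omega_1$ on $(0,\infty)$. The function
\[
\Psi(T)=c^\top Z\big(\omega_0(\Lambda)-X\omega_1(N)\big)c,
\]
known for large $T$ up to an additive constant, determines the number of currents in the population and all the pairs $(G_i,\lambda_i)$.
\end{lemma}

\begin{proof}
Suppose there are $d$ currents. The standard rank-one identity \cite{Golub}
\begin{equation}
\frac{\det(z+N)}{\det(z+\Lambda)}=1+\sum_i\frac{G_i\lambda_i}{z+\lambda_i}\label{eq:secular}
\end{equation}
shows that the eigenvalues of $\Lambda$ and $N$ strictly interlace. List them as $\mu_1<\dots<\mu_{2d}$, so that odd indices belong to $\Lambda$ and even indices to $N$. Let $\Pi_r$ be the corresponding orthogonal eigenprojections, and put $w_r=c^\top\Pi_rc$. No eigenvector of either matrix is orthogonal to $b$, since it would then be an eigenvector of both with the same eigenvalue. As $c=\Lambda^{-1}b/\sqrt\alpha=\sqrt\alpha N^{-1}b$, every $w_r$ is positive.

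The Sherman--Morrison formula gives $\Lambda^{-1}-N^{-1}=cc^\top$. Hence, for $r$ odd and $s$ even,
\begin{equation}
\Pi_r\Pi_s=k_{rs}\,\Pi_rcc^\top\Pi_s,\qquad k_{rs}=k_{sr}=(\mu_r^{-1}-\mu_s^{-1})^{-1},\label{eq:overlap}
\end{equation}
and transposition gives the same identity with $r$ and $s$ exchanged. Now expand
\begin{equation}
Z=I-Y+XY-YXY+\cdots\label{eq:series}
\end{equation}
and insert the spectral decompositions of $X$ and $Y$. By equation \ref{eq:overlap},
\[
\Psi(T)-\Psi(\infty)=\sum_{m\ge1}(-1)^m\sum_{r_1,\dots,r_m}\Omega_{r_m}\prod_{i=1}^m w_{r_i}e^{-\mu_{r_i}T}\prod_{i=1}^{m-1}k_{r_ir_{i+1}}.
\]
The inner sum runs over sequences of alternating parity, and $\Omega_r$ is $\omega_0(\mu_r)$ for odd $r$ and $\omega_1(\mu_r)$ for even $r$. The series converges absolutely for large $T$. Each term depends only on the pairs $(\mu_r,w_r)$ whose indices occur in it.

Suppose these pairs are known for $r<j$. Subtract all terms that use only indices below $j$. If $2d<j$, nothing remains. Otherwise the remainder is
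\[
-\Omega_jw_je^{-\mu_jT}(1+o(1)),
\]
because every other remaining term decays faster. This determines $\mu_j$ and then $w_j$. By induction we obtain $d$ and both spectra. The residues in equation \ref{eq:secular} then give the $G_i$, as in the classical reconstruction from two spectra.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}(a)]
\emph{Step 1: the depths determine $Q$ and $L$ separately.} For one population let $\Delta=\det(I-XY)$. For constant vectors $p,q,q'$,
\[
\Delta\cdot p^\top Z(q+Xq')=-\det\begin{pmatrix}I-XY&q+Xq'\\ p^\top(I-Y)&0\end{pmatrix}.
\]
Regard the quantities $e^{-\mu_rT}$ as independent variables. Each enters this matrix, and also $I-XY$, as the coefficient of a matrix of rank at most one. Both determinants are therefore affine in each variable. It follows that $\Delta_S\Delta_M$, $\Delta_S\Delta_MQ$ and $\Delta_S\Delta_ML$ are linear combinations of a common set of at most $4^n$ real exponentials in $T$.

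At each shared duration, equation \ref{eq:law} for the two circuits gives
\[
T(Q-\tilde Q)+(Q\tilde L-\tilde QL)=0.
\]
Multiplied by $\Delta_S\Delta_M\tilde\Delta_S\tilde\Delta_M$, the left side takes the form $\sum_{j=1}^K(a_jT+a_j')e^{-\zeta_jT}$, with distinct real $\zeta_j$ and $K\le4^{n+\tilde n}$. Unless all its coefficients vanish, such a function has at most $2K-1$ real zeros \cite[Part V, Problem 75]{PS}. All the coefficients therefore vanish. The $a_j$ give $Q\equiv\tilde Q$, and the $a_j'$ give $Q(\tilde L-L)\equiv0$. Since $Q$ is analytic and $Q(0)>0$, we have $L\equiv\tilde L$. These identities hold on all of $\RR$, and it remains to reconstruct the circuit from $Q$ and $L$.

\emph{Step 2: latency and target adaptation.} If the target has no currents, then $L\equiv-2\delta$. Otherwise, insert equation \ref{eq:series} into equations \ref{eq:L} and \ref{eq:reflect}. Products of two or more of the factors $X,Y$ contribute $O(e^{-(\mu_1+\mu_2)T})$. Hence, as $T\to\infty$,
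\begin{align*}
L(T)&=L(\infty)-w_1e^{-\mu_1T}-w_2(2e^{\mu_2\delta}-1)e^{-\mu_2T}+o(e^{-\mu_2T}),\\
L(-T)&=L(-\infty)+Ce^{-\mu_1T}+w_2e^{-\mu_2T}+o(e^{-\mu_2T}),
\end{align*}
for some constant $C$. In particular $L$ is not constant, so the two cases are distinguishable. The first line determines $\mu_1$, $\mu_2$ and $w_2(2e^{\mu_2\delta}-1)$. The second then determines $w_2$, and hence $\delta$. Lemma \ref{lem:peel}, with $\omega_0=1$ and $\omega_1(\mu)=2e^{\mu\delta}-1$, now gives all the target currents.

\emph{Step 3: inhibition and mask drive.} Put $W=P_SP_M$. By equation \ref{eq:reflect},
\begin{equation}
Q(T)=M\alpha_S\big(\kappa W(T)-\kappa^{-1}W(-T)\big).\label{eq:QW}
\end{equation}
Equation \ref{eq:limits} gives $W(-\infty)=1$, $W(\infty)=1/(\alpha_S\alpha_M)$ and $W(0)=4/[(1+\alpha_S)(1+\alpha_M)]$. Thus
\[
\frac{Q(\infty)+Q(-\infty)}{Q(0)}=\frac{1+\alpha_S}{4}\,(1+\alpha_M)\Big(1+\frac1{\alpha_S\alpha_M}\Big).
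\]
The derivative of the right side in $\alpha_M$ is a positive multiple of $1-1/(\alpha_S\alpha_M^2)$, so the right side is strictly increasing on $[1,\infty)$. Since $\alpha_S$ is known, so is $\alpha_M$. The value $Q(0)$ now gives $M(\kappa-\kappa^{-1})$. Furthermore,
\[
Q(-\infty)-Q(\infty)=M(\kappa+\kappa^{-1})(\alpha_S-\alpha_M^{-1}),
\]
and the last factor is positive because $n\ge1$. This gives $M(\kappa+\kappa^{-1})$, and hence $M$ and $\kappa$.

\emph{Step 4: mask adaptation.} Equation \ref{eq:QW} implies
\[
\kappa Q(T)+\kappa^{-1}Q(-T)=M\alpha_S(\kappa^2-\kappa^{-2})P_S(T)P_M(T).
\]
Since $P_S$ is known and positive, this determines $P_M$, and so $R_M(T)=P_M(-T)$. By equation \ref{eq:RP}, applied to the mask,
\[
R_M-\alpha_MP_M=\alpha_M^{-1}-1+c^\top Z(\Lambda-XN)c.
\]
Lemma \ref{lem:peel}, with $\omega_0(\mu)=\omega_1(\mu)=\mu$, gives all the mask currents.
\end{proof}

\section{Adaptation with a continuum of timescales}

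Power-law adaptation is commonly described as a broad mixture of exponentials \cite{Drew}. To include such mixtures, we replace the currents of each population by a finite nonnegative measure $G(d\lambda)$ with compact support in $(0,\infty)$. The adaptation kernel is then $\int\lambda e^{-\lambda t}G(d\lambda)$. Equation \ref{eq:pop} holds in $L^2(G)$, with $b(\lambda)=\sqrt\lambda$ and $\Lambda$ acting by multiplication. The proofs of Propositions \ref{prop:law} and \ref{prop:exist} apply unchanged.

Step 1 above is no longer available, because a continuous mixture of exponentials multiplied by $T$ can be another such mixture. However, tCFS records two thresholds, and these supply the missing information.

\begin{theorem}\label{thm:2}
Consider two circuits with zero latency whose adaptation measures have compact support in $(0,\infty)$, and suppose that at least one of the measures is nonzero. Suppose that, at infinitely many rates in a compact subset of $(0,\infty)$, the circuits have cycles whose thresholds $S_B$ and $S_S$ agree up to one common additive constant. Then that constant is zero, and the circuits have the same $\kappa$, the same $M$, and the same adaptation measure in each population.
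\end{theorem}

The proof (Appendix 4) uses the reflection $T\mapsto-T$ to eliminate the mask, and then recovers the moments of each measure one at a time.

\section{Consequences for experiments}

The first consequence concerns the uniformity of depth across image categories \cite{Alais}. Allow each category its own circuit, with finitely many currents and at least one, and its own contrast offset. By Theorem \ref{thm:1}(c), equal depths at a few rates do not force the circuits to agree. By part (a), equal depths at sufficiently many rates with distinct durations do. The thresholds for the two categories must then differ by a single constant, the same for breakthrough and suppression at all these rates. Within the model, a category that breaks through earlier but has the same depth curve can differ only in its effective input contrast.

The second concerns the pharmacological experiment proposed in \cite{Whyte}. A drug intended to strengthen inhibition may also alter adaptation or slow responses. In an adapting circuit, no combination of these side effects, including the recruitment of finitely many new currents, can exactly reproduce the effect of a change in $\kappa$ on the depth curve.

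Third, the recovered parameters specify the response of the model to any time course of the two drives. Provided that the stimuli engage the same currents, tCFS therefore determines the model's behaviour in fixed-contrast rivalry and in conventional breakthrough experiments. This establishes, within the model, one direction of the transfer between paradigms suggested in \cite{Whyte}. For regular circuits with one current per population, almost any fifteen rates suffice.

\section{Discussion}

Adaptation is usually regarded as a confound in the measurement of suppression. In the model studied here it is also what makes inhibition measurable from depth. Without adaptation, inhibition and mask drive enter the depth only through one combination. With any finite, nonzero number of currents, the depth curve determines the entire circuit.

These are uniqueness results for exact data. Appendix 3 shows that, on compact sets of regular circuits with known numbers of currents, small errors in depth cause small errors in the parameters. The constants are not explicit, however, and recovering many time constants is likely to be as poorly conditioned as other problems involving sums of exponentials. We have not treated noise, finite $\tau_E$, or different latencies for the two kinds of report. Nor do we claim that cycles are unique or attracting, since the theorems apply to whichever cycles are observed. Whether depth alone determines a continuum of timescales remains open.

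\section*{Appendix}

\subsection*{Appendix 1: derivation of the depth law}

For $T>0$ we have $\|XY\|<1$, so equation \ref{eq:pop} with prescribed $\sigma$ has exactly one periodic solution for each periodic drive. Write $h_0=h(0)$ and $h_1=h(T)$, so that $h_0=Yh_1$. Note that $N^{-1}b=\Lambda^{-1}b/\alpha$ and $b^\top N^{-1}b=1-1/\alpha$.

Under unit drive, $h-N^{-1}b$ decays as $e^{-Nt}$ during dominance. Periodicity gives $N^{-1}b-h_0=(I-YX)^{-1}(I-Y)N^{-1}b=Z^\top N^{-1}b$. The adapted drive is therefore
\begin{equation}
\phi(t)=\alpha^{-1}+b^\top e^{-Nt}Z^\top N^{-1}b,\qquad0\le t\le T.\label{eq:phi}
\end{equation}
Hence $\phi(0)=R$ and $\phi(T)=P$. Equivalently, $\alpha R=1+b^\top\Lambda^{-1}Zb$ and $\alpha P=1+b^\top\Lambda^{-1}ZXb$.

For a general drive, $y=\dot h=bu-\Lambda h$ satisfies $\dot y=-Ny+b\dot S$ during dominance. Integrating over $(0,T)$ gives
\begin{equation}
(I-XY)\Lambda h_1=b\,u(T)-Xb\,u(0)-f,\qquad f=\int_0^Te^{-N(T-t)}b\,\dot S(t)\,dt.\label{eq:h1}
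\end{equation}
Since $S=u+b^\top h$ and $h_1-h_0=(I-Y)h_1$, it follows that
\[
S(0)-S(T)=\alpha P\,u(0)-\alpha R\,u(T)+b^\top\Lambda^{-1}Zf.
\]
For the ramp in equation \ref{eq:ramp}, $S(0)-S(T)=\gamma(T-2\delta)$ and $f=-\gamma(I-XF)N^{-1}b$. Thus
\begin{equation}
\gamma(T+L)=\alpha_S\big(P_S\,u(0)-R_S\,u(T)\big).\label{eq:recip}
\end{equation}
The mask ends its dominance at time $0$ and begins it at time $T$, so the switching conditions are
\begin{equation}
u(0)=\kappa MP_M,\qquad u(T)=MR_M/\kappa.\label{eq:switch}
\end{equation}
Substitution gives equation \ref{eq:law}.

The functions $(I-Y)/T$ and $(I-XY)/T$ are entire. The second is invertible for $T>0$, for $T<0$ because $\|(XY)^{-1}\|<1$, and at $T=0$, where it equals $\Lambda+N$. So $Z$ is analytic on $\RR$, with $Z(0)=\Lambda(2\Lambda+bb^\top)^{-1}$ and $Z(\infty)=I$. The identity $I-X^{-1}Y^{-1}=-X^{-1}(I-XY)Y^{-1}$ gives $Z(-T)=Z(T)X(T)$, which proves equation \ref{eq:reflect} and boundedness. Finally, $b^\top(2\Lambda+bb^\top)^{-1}b=(\alpha-1)/(\alpha+1)$ gives the value of $R(0)$, and the limits of $Z$ give the rest of equation \ref{eq:limits}. \qed

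\subsection*{Appendix 2: existence of cycles}

We first establish two properties of periodic solutions of equation \ref{eq:pop}. Both are immediate without currents, so assume $k=b^\top b>0$. Put $x=b^\top h=S-u$ and $\theta=b^\top\Lambda b/k$. Let $\Lambda_\perp$ be the compression of $\Lambda$ to $b^\perp$, and let $p$ be the projection of $\Lambda b$ onto $b^\perp$. The component $z$ of $h$ in $b^\perp$ obeys $\dot z=-\Lambda_\perp z-px/k$. Eliminating it gives
\begin{equation}
\dot x=-\theta x+m*x+k\sigma u,\qquad m(s)=k^{-1}p^\top e^{-\Lambda_\perp s}p,\label{eq:memory}
\end{equation}
where $(m*x)(t)=\int_0^\infty m(s)x(t-s)\,ds$. The kernel $m$ is nonnegative and nonincreasing. Replacing $\sigma u$ by the constant $1$ gives the steady state $x=\alpha-1$, so $\theta-\int_0^\infty m=k/(\alpha-1)>0$.

\emph{Bounds.} Under unit drive, consider a global minimum of $u=\phi$. There $x$ is maximal and has nonnegative left derivative, so equation \ref{eq:memory} gives $1-\phi\le(\alpha-1)\sigma\phi$. This forces $\phi\ge1/\alpha$. Consequently $h\ge0$ and $\phi\le1$. The bounds on $R$ follow, and they give
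\[
Q(T)\ge M(\kappa/\alpha_M-\alpha_S/\kappa).
\]
When $\delta=0$, integrating equation \ref{eq:phi} gives $T+L=\alpha_S\int_0^T\phi\,dt\ge T$.

\emph{Shape.} Let $\delta=0$, $\gamma\ge0$ and $u(T)>0$. We claim that $u\ge u(T)$ on $[0,T)$ and that $u$ is nondecreasing on $[T,2T]$, both strictly if $\gamma>0$.

First suppose that $\gamma>0$ and $u\ge0$ on $[0,T]$. Then $h\ge0$, so $\dot u=\gamma+b^\top\Lambda h>0$ on $(T,2T)$. Every global minimum of $u$ therefore lies in $(0,T]$. On $(0,T)$, differentiating equation \ref{eq:memory} gives
\[
\ddot u=(\theta\dot S-m*\dot S)+m*\dot u-(\theta+k)\dot u.
\]
The first term is at most $-\gamma k/(\alpha-1)$. At an interior global minimum we would have $\dot u=0$ and
\[
(m*\dot u)(t)=\int_0^\infty(-m'(s))\big(u(t)-u(t-s)\big)\,ds\le0,
\]
so $\ddot u<0$, which is impossible. The minimum is thus attained only at $T$.

Now vary $\gamma$ while holding $T$ and $u(T)$ fixed, by adjusting the mean of $S$. This is possible because $P>0$. The quantity $\min_{[0,T]}u$ is continuous in $\gamma$ and positive at $\gamma=0$. For $\gamma>0$ it equals $u(T)$ whenever it is nonnegative. By continuity it equals $u(T)$ for all $\gamma\ge0$, and the claim follows.

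\emph{Construction.} Given a solution of equation \ref{eq:law} with $\gamma>0$ and $T>\delta$, choose the mean of $S$ so that $u(T)=MR_M/\kappa$. Equation \ref{eq:recip} then gives the other condition in equation \ref{eq:switch}. The shape property, applied to the mask with $\gamma=0$, gives $v\le v(T)$ on $[0,T]$ and $v\ge v(0)>0$ on $[T,2T]$. We therefore have a cycle provided that
\begin{equation}
u>u(T)\ \text{on }(0,T),\qquad u<u(0)\ \text{on }(T,2T).\label{eq:admiss}
\end{equation}
For $\delta=0$ this is the shape property. A solution exists for each $\gamma$, because $Q-\gamma(T+L)$ is positive at $T=0$ and tends to $-\infty$.

Finally, let $\kappa^2>\alpha_S\alpha_M$, fix any $\delta$, and let $\gamma\to0$. Since $Q$ is bounded below by a positive constant and $Q,L$ are bounded, equation \ref{eq:law} has a solution $T$ of order $1/\gamma$. Equations \ref{eq:h1} and \ref{eq:switch} give
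\[
u(0)\to\kappa M/\alpha_M,\qquad u(T)\to M/\kappa,\qquad S(T)\to\alpha_SM/\kappa,\qquad h_0=o(\gamma).
\]
Put $r(t)=b^\top e^{-Nt}b\ge0$, which has integral $1-1/\alpha_S$. Uniformly on $(0,T)$,
\[
\dot u(t)=\dot S(t)-r(t)u(0)-\int_0^tr(t-s)\dot S(s)\,ds+o(\gamma).
\]
Hence $\dot u\le-\gamma/\alpha_S+o(\gamma)<0$ on $(\delta,T)$, while $u\ge u(0)/\alpha_S-O(\gamma)>u(T)$ on $[0,\delta]$. In particular $h\ge0$. Thus $u\le S(T)<u(0)$ on $[T,T+\delta]$, and $u$ increases strictly on $[T+\delta,2T]$. This proves equation \ref{eq:admiss}. \qed

\subsection*{Appendix 3: number of rates and measurement error}

We follow Sontag's dimension count \cite{Sontag}. Since durations are defined implicitly, we use sets definable in the real exponential field, which is o-minimal \cite{Wilkie}. We need four standard facts \cite[Chapter 4]{vdD}. Definable maps do not raise dimension, and definable injections preserve it. A definable set with finite fibres over a base has dimension at most that of the base. A definable subset of $\RR^K$ of dimension less than $K$ has measure zero.

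The eigenvalues and eigenprojections of $N$ are semialgebraic in the parameters, so $Q$ and $L$ are definable jointly in the parameters and $T$. The regular circuits with between $1$ and $n$ currents form a finite union of semialgebraic sets of dimension at most $2n+3$.

For Theorem \ref{thm:1}(b), let $K=4n+7$. Consider the tuples $(\CC,\tilde\CC,\gamma_1,\dots,\gamma_K)$ in which $\CC\ne\tilde\CC$ are such circuits and, for each $j$, both satisfy equation \ref{eq:law} at $\gamma_j$ with a common $T_j>0$. By regularity and the proof of part (a), each pair of circuits allows only finitely many rates. The set of tuples therefore has dimension at most $4n+6$, and its projection onto the rates has measure zero.

For part (c), fix $K\le2n+1$ rates. Map each circuit with $n$ currents and $\delta=0$ to the list of smallest positive solutions $T_j$ of equation \ref{eq:law}. These give cycles by Proposition \ref{prop:exist}. A definable map from a set of dimension $2n+2$ to $\RR^K$ cannot be injective. \qed

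To treat measurement error, fix rates as in part (b) and a regular circuit $\CC$ with $n$ currents and cycles of durations $T_j$. Let $\mathcal K\ni\CC$ be a compact semialgebraic set of regular circuits with the same number of currents in each population, ordered by time constant. The analytic function
\[
\Phi(\tilde\CC)=\sum_j\big[\gamma_j(T_j+\tilde L(T_j))-\tilde Q(T_j)\big]^2
\]
vanishes on $\mathcal K$ only at $\CC$. The \L ojasiewicz inequality \cite[Theorem 6.4]{BM} therefore bounds $|\tilde\CC-\CC|$ on $\mathcal K$ by a constant times a positive power of $\Phi$. If $\tilde\CC\in\mathcal K$ reproduces every depth to within $\eta\le1$, the mean value theorem gives $\Phi=O(\eta^2)$. Hence $|\tilde\CC-\CC|\le C\eta^\nu$, where $C,\nu>0$ do not depend on $\tilde\CC$ or $\eta$.

\subsection*{Appendix 4: proof of Theorem \ref{thm:2}}

Rescale time to $\xi=t/T\in\RR/2\mathbb Z$. Write the target drive as $\bar S+\HH s(\xi)$, where $s$ is the triangle wave equal to $\frac12-\xi$ on $[0,1]$. Let $U(T)$ be the value at $\xi=0$ of the target's periodic response $u$ to the drive $s$.

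The periodicity condition equates $(I-YX)h_0$ with $T$ times an entire function of $T$. As in Appendix 1, $U$ is therefore analytic on $\RR$. The substitution $\xi\mapsto1-\xi$ preserves $\sigma$ and reverses the signs of $T$ and $s$, so the response at $\xi=1$ is $-U(-T)$. As $T\to\infty$, $h_0\to0$ and $h_1\to N^{-1}b\,s(1)$. Hence $U(\infty)=1/2$ and $U(-\infty)=1/(2\alpha_S)$.

The switching conditions now read
\begin{equation}
\begin{aligned}
\bar S(T)R_S(T)+\HH(T)U(T)&=\kappa MR_M(-T),\\
\bar S(T)R_S(-T)-\HH(T)U(-T)&=MR_M(T)/\kappa.
\end{aligned}\label{eq:two}
\end{equation}
Define $\HH=TQ/(T+L)$, and define $\bar S$ by the first line. Both functions are bounded and analytic on $\RR$, because $(T+L)/T$ is even and at least one, and $R_S\ge1/\alpha_S$. The second line holds for $T>0$ by equation \ref{eq:recip}, and so for all $T$.

The shared cycles have distinct, bounded durations. By analyticity, the two circuits have the same function $\HH$, and the same $\bar S$ up to a constant.

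\emph{Inhibition and total adaptation.} With $S_B=\bar S+\HH/2$ and $S_S=\bar S-\HH/2$, the limits of equation \ref{eq:two} are
\[
S_B(\infty)=\kappa p,\qquad S_B(-\infty)=\kappa q,\qquad S_S(\infty)=q/\kappa,\qquad S_S(-\infty)=p/\kappa,
\]
where $p=M/\alpha_M$ and $q=M\alpha_S$. We have $q>p$ for one circuit by assumption, and hence for both. Thus
\[
\kappa^2=\frac{S_B(-\infty)-S_B(\infty)}{S_S(\infty)-S_S(-\infty)},\qquad p=\frac{S_B(\infty)-S_S(-\infty)}{\kappa-\kappa^{-1}}.
\]
Neither expression depends on the additive constant. The circuits therefore have the same $S_B(\infty)$, so the constant is zero and $q$ is also determined.

Replace $T$ by $-T$ in the second line of equation \ref{eq:two} and eliminate $R_M(-T)$. Near $T=0$, where $\HH>0$, we obtain
\[
\frac{U(T)}{R_S(T)}=\frac{\kappa^2\bar S(-T)-\bar S(T)}{\HH(T)+\kappa^2\HH(-T)}.
\]
The right side is known, and the left side depends only on the target.

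\emph{Moments.} For either population, put $\beta_j=\int\lambda^jG(d\lambda)$ and $\rho=(\alpha-1)/(\alpha+1)$. Let $\langle\cdot\rangle$ denote the mean over a period, and let $Jf$ be the mean-zero antiderivative of $f-\langle f\rangle$. Adaptation multiplies the Fourier mode $e^{i\pi k\xi}$ of $\sigma u$ by $\int\lambda T(\lambda T+i\pi k)^{-1}G(d\lambda)$. For small $T$, equation \ref{eq:pop} therefore becomes
\[
u+(\alpha-1)\langle\sigma u\rangle=S+\sum_{j\ge1}(-T)^j\beta_jJ^j(\sigma u).
\]
The series converges in operator norm on bounded functions, since $G$ has compact support. The operator on the left has inverse $f\mapsto f-2\rho\langle\sigma f\rangle$. At $T=0$ the response is $u_0=1-\rho$ for unit drive, and $u_0=s$ for the drive $s$. In particular $U(0)/R_S(0)=(1+\alpha_S)/4$. This determines $\alpha_S$, and then $M=q/\alpha_S$ and $\alpha_M=M/p$.

Put $\ell(f)=f(0)-2\rho\langle\sigma f\rangle$. The coefficient of $T^j$ in $u(0)$ is $(-1)^j\beta_j\,\ell(J^j(\sigma u_0))$, plus terms depending only on $\alpha,\beta_1,\dots,\beta_{j-1}$. Up to such terms, the coefficients of $T^j$ in $\log R$ and $\log U$ are $(-1)^j\beta_jA_j$ and $(-1)^j\beta_jB_j$, where
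\[
A_j=\ell(J^j\sigma),\qquad B_j=\ell(J^j(2\sigma s)).
\]
Write $z=i\pi k$. For odd $k$, the Fourier coefficients of $\sigma$ and $2\sigma s$ are $1/z$ and $-2/z^2$. For even $k\ne0$, they are $0$ and $1/z$. Let $O_r=\sum_{k\text{ odd}}(i\pi k)^{-r}$, which vanishes exactly when $r$ is odd. The corresponding sum over even $k\ne0$ is $O_r/(2^r-1)$. Hence
\[
A_j=O_{j+1}+2\rho O_{j+2},\qquad B_j=\frac{O_{j+1}}{2^{j+1}-1}-2O_{j+2}-4\rho O_{j+3}.
\]
For even $j$, $A_j-B_j=2(1+\rho)O_{j+2}\ne0$. For odd $j$, the bounds $\rho<1$ and $|O_{j+3}|\le|O_{j+1}|/\pi^2$ give
\[
|A_j-B_j|\ge\Big(\frac23-\frac4{\pi^2}\Big)|O_{j+1}|>0.
\]
The Taylor series of $\log(U/R_S)$ therefore determines the target's moments successively. A compactly supported measure is determined by its moments, so the target is known.

Equation \ref{eq:two} now gives $R_M$. If $\alpha_M=1$, the mask has no adaptation. Otherwise $\rho>0$ for the mask, so $A_j\ne0$ for every $j$, and $\log R_M$ determines its moments in the same way. \qed

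\end{document}
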